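# When Information Is the Only Obstacle: A Converse to the KL Decomposition for Differentially Private Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard lower bounds for bandits with $\epsilon$-global Differential Privacy (DP) rest on one inequality. It bounds the KL-divergence between the outputs of a policy in two environments by a sum of per-arm divergences. We prove its converse. Take a smooth parametric bandit $(P_{\theta,a})$, structured or not, over a compact parameter set, and a smooth target family $(Q_\theta)$. Let $\alpha$ be a continuous allocation. *A private policy that does not know $\theta$ can output $n$ samples with law exactly $Q_\theta^{\otimes n}$, pulling each arm $a$ at most $n\alpha_a(\theta)+o(n)$ times on average, if and only if*
$$\textstyle\sum_a\alpha_a(\theta)\,d_\epsilon(P_{\theta,a},P_{\lambda,a})\ge \mathrm{KL}(Q_\theta\|Q_\lambda)\quad\text{for all }\theta,\lambda .$$
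Here $d_\epsilon$ is the infimal convolution of $\epsilon\,\mathrm{TV}$ and KL. We also determine the cost when an exponentially small error is allowed. This yields the exact rate of perfect synthetic data under pure DP, and a private version of any bandit algorithm that preserves the entire law of its history at the least possible cost. Above an explicit privacy budget, the overhead vanishes to first order. To our knowledge, the converse is new even without privacy.

## 1 Introduction

A bandit algorithm pulls one of $K$ arms at each step and observes a draw from that arm's unknown distribution. When each observation belongs to a person, the sequence of pulls can disclose it. Global DP limits this disclosure: changing one observation may change the probability of any action sequence by a factor of at most $e^\epsilon$.

Azize and Basu (2022) asked how hard bandits are under this constraint, and how to turn a non-private algorithm into a private one. Their lower bounds come from a private version of the KL decomposition, in which each pull contributes a multiple of $\epsilon\,\mathrm{TV}$. Their conversion covers optimistic index algorithms. Both point to a low-privacy regime in which privacy does not change the order of the regret. Regret, however, is only one feature of an experiment.

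**Example 1.** An adaptive clinical trial has been approved together with its randomisation rule, its stopping rule and the exact levels of its tests. The sponsor now wants to publish the trial under DP. Adding noise invalidates these calculations. Suppose instead that the trial is run on private synthetic outcomes that have *exactly* the law of real ones. Then every calculation remains valid, including those about rare events. The cost is the number of patients needed to produce these outcomes.

This leads to two questions.

1. *Is the KL decomposition the only limit on the data that a private policy can produce?*
2. *What is the exact cost of making an arbitrary bandit algorithm private without changing its behaviour?*

**Our Contributions.**

1. *Hardness as an Equivalence:* We show that the KL decomposition is necessary and sufficient for simulating a smooth target experiment from a smooth bandit (Thm. 2). The characterisation is exact to first order, for every arm and every instance at once. It covers zero error and every exponential error rate.

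2. *Algorithm Design:* We construct a simulator with pure DP and zero error (Algorithm 1). Running any bandit algorithm on its output gives a private algorithm whose pull counts are inflated by the smallest possible factor (Thm. 3). This factor is one precisely when $\epsilon$ is at least the range of the log-likelihood ratios.

3. *Technical Tools:* We show that a proposal built from noisy histograms lies below the target pointwise, at every parameter, when the KL condition holds. We then restore the missing mass exactly with Bernoulli factories that use $o(n)$ pulls.

**Table 1:** Optimal number of real samples per exact synthetic sample.

| Source | Target | Budget | Cost at $\theta$ |
|---|---|---|---|
| $K$ arms | any smooth family | any $\epsilon$ | characterised by (2) |
| $P_\theta$ | $P_\theta$ | any $\epsilon$ | $\sup_\lambda \mathrm{KL}/d_\epsilon$ |
| $P_\theta$ | $P_\theta$ | $\epsilon\ge\epsilon^*(\theta)$ | $1$ |
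| $P_\theta$ | $P_\theta$ | $\epsilon\to0$ | $\sup_\lambda \mathrm{KL}/(\epsilon\,\mathrm{TV})+O(1)$ |
| $\mathrm{Ber}(\theta)$ | $\mathrm{Ber}(g(\theta))$ | $\epsilon=\infty$ | $\sup_\lambda \mathrm{kl}(g(\theta),g(\lambda))/\mathrm{kl}(\theta,\lambda)$ |

**Related Works: Lower Bounds.** Azize and Basu (2022, Thm. 10) proved the private KL decomposition with $6\epsilon\,\mathrm{TV}$. Azize et al. (2025) introduced $d_\epsilon$ and showed that it gives the asymptotic regret of Bernoulli bandits. Jourdan and Azize (2025) proved the decomposition with $d_\epsilon$ and applied it to best-arm identification. The closest converse is due to Jacobsen et al. (2026), who build on Canonne et al. (2019). For one arm and two hypotheses, they show that $d_\epsilon$ is the largest KL-divergence per sample that a private mechanism can retain. These results establish tightness for one number or one task. Our theorem produces a prescribed output law over a continuum of environments.

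**Related Works: Private Sampling.** Private sampling was introduced by Raskhodnikova et al. (2021) and developed by Ghazi et al. (2023), Cheu and Nayak (2024) and Zare Moayedi et al. (2026). These works allow a positive error in total variation and bound the sample size up to constant or larger factors. Their bounds are non-asymptotic and track the dimension, which ours do not. We obtain zero error and the exact leading constant.

**Related Works: Comparison of Experiments.** Simulating one experiment from another goes back to Blackwell (1953). With vanishing error, the cost is governed by Fisher information (Le Cam, 1986). With zero error, a fixed sample size and finitely many hypotheses, it is governed by Rényi-type divergences (Mu et al., 2021; Farooq et al., 2024). KL-divergences appear when a Brownian signal with two states is observed sequentially (Morris and Strack, 2019).

Bernoulli factories simulate one coin exactly from another (Keane and O'Brien, 1994; Nacu and Peres, 2005). Dughmi et al. (2017) used them to make black-box reductions exact in mechanism design. Seeman et al. (2021) used exact sampling to implement the exponential mechanism.

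## 2 Background: Differential Privacy, Bandits and Simulation

**Procedures with Global DP.** In environment $\theta$, a pull of arm $a\in[K]$ returns an independent draw from $P_{\theta,a}$ on a standard Borel space. A *procedure* pulls arms adaptively, stops almost surely in every environment, and returns an output $O$. Let $N_a$ be its number of pulls of arm $a$. Let $\pi(a^t,B\mid x^t)$ be the probability that it plays $a^t=(a_1,\dots,a_t)$, stops, and outputs a point of $B$, when the observations are $x^t$.

**Definition 1 (Global DP).** A procedure satisfies $\epsilon$-global DP if $\pi(a^t,B\mid x^t)\le e^\epsilon\pi(a^t,B\mid x'^t)$ for all $t$, $a^t$, $B$, and all $x^t,x'^t$ that differ in one entry.

Thus the actions, the stopping time and the output are all public. For a fixed horizon and no output, this is the definition of Azize and Basu (2022). We allow $\epsilon=\infty$, meaning no constraint, and set $\infty\cdot0=0$. Following Azize et al. (2025), define
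$$d_\epsilon(P,Q)\triangleq\inf_R\{\epsilon\,\mathrm{TV}(P,R)+\mathrm{KL}(R\|Q)\}.\tag{1}$$
In particular, $d_\infty=\mathrm{KL}$.

**Smooth Bandits.** Let $U\subset\mathbb R^d$ be open. A family indexed by $U$ is *smooth* if it has jointly measurable densities $e^{\ell_y(\theta)}$ with respect to a $\sigma$-finite measure $\mu(dy)$, each $\ell_y$ is in $C^\infty(U)$, and
$$\int(1+\|\ell_y\|_{C^j(B)})^m\,\sup_{\theta\in B}e^{\ell_y(\theta)}\,\mu(dy)<\infty$$
for all $j,m$ and all compact $B\subset U$.

**Assumption 1.** The set $\Theta\subset U$ is nonempty, compact, and the closure of its interior. Each arm $(P_{\theta,a})_\theta$ and the target $(Q_\theta)_\theta$ are smooth. The map $\theta\mapsto(P_{\theta,a})_{a\in[K]}$ is injective on $U$, and the Fisher information matrices of the arms have a positive definite sum.

Smoothly parametrised regular exponential families and Student location families are smooth. Hence the assumption covers the usual unstructured, linear and generalised linear bandits with finitely many arms. No single arm needs to identify $\theta$, and neither does the target.

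**Definition 2 (Achievable allocation).** Let $r\in(0,\infty]$. A function $\alpha:\Theta\to[0,\infty)^K$ is *$(\epsilon,r)$-achievable* if there are $\epsilon$-global DP procedures, one for each $n$, such that for all $\theta\in\Theta$ and $a\in[K]$,
$$\mathrm{TV}\big(\mathrm{Law}_\theta(O),Q_\theta^{\otimes n}\big)\le e^{-nr}\qquad\text{and}\qquad \mathbb E_\theta[N_a]\le n\alpha_a(\theta)+o(n).$$
The case $r=\infty$ is exact simulation.

## 3 The Cost of Simulation with $\epsilon$-global DP

We first recall the inequality whose converse we prove. It is due, in slightly different settings, to Jourdan and Azize (2025) and Jacobsen et al. (2026). All proofs are in the appendix.

**Theorem 1 (KL decomposition).** *Every $\epsilon$-global DP procedure satisfies*
$$\mathrm{KL}\big(\mathrm{Law}_\theta(O)\,\|\,\mathrm{Law}_\lambda(O)\big)\le\sum_a\mathbb E_\theta[N_a]\,d_\epsilon(P_{\theta,a},P_{\lambda,a}).$$

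**Theorem 2 (Converse to the KL decomposition).** *Let Assumption 1 hold and let $\epsilon,r\in(0,\infty]$. A continuous allocation $\alpha$ is $(\epsilon,r)$-achievable if and only if*
$$\sum_a\alpha_a(\theta)\,d_\epsilon(P_{\theta,a},P_{\lambda,a})\ \ge\ \min\{\mathrm{KL}(Q_\theta\|Q_\lambda),\,r\}\qquad\text{for all }\theta,\lambda\in\Theta.\tag{2}$$
*When (2) holds, the $o(n)$ term can be taken uniform over $\Theta$.*

An important case has one arm $P_\theta$ and target $Q_\theta=P_\theta$. Write $\operatorname{osc}$ for the essential supremum minus the essential infimum, and define
$$\rho_{\epsilon,r}(\theta)\triangleq\sup_{\lambda\in\Theta\setminus\{\theta\}}\frac{\min\{\mathrm{KL}(P_\theta\|P_\lambda),r\}}{d_\epsilon(P_\theta,P_\lambda)},\qquad \rho_\epsilon\triangleq\rho_{\epsilon,\infty},\qquad \epsilon^*(\theta)\triangleq\sup_{\lambda\in\Theta}\operatorname{osc}\log\frac{dP_\theta}{dP_\lambda}.$$

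**Corollary 1 (Perfect synthetic data).** *In this case, for $\epsilon<\infty$, the allocation $\rho_{\epsilon,r}$ is $(\epsilon,r)$-achievable, and every $(\epsilon,r)$-achievable allocation is at least $\rho_{\epsilon,r}$ at every $\theta$. Moreover:*

*(a) $\rho_\epsilon(\theta)=1$ if and only if $\epsilon\ge\epsilon^*(\theta)$.*

*(b) For a constant $C$ independent of $\epsilon$ and $\theta$,*
$$0\le\rho_\epsilon(\theta)-\sup_{\lambda\ne\theta}\frac{\mathrm{KL}(P_\theta\|P_\lambda)}{\epsilon\,\mathrm{TV}(P_\theta,P_\lambda)}\le C.$$

*(c) For every $\epsilon>0$, $\rho_{\epsilon,r}\to1$ uniformly as $r\to0$.*

**Corollary 2 (Amortised Bernoulli factory).** *Let $\Theta\subset(0,1)$ be a nondegenerate compact interval, and let $g$ be $C^\infty$ near $\Theta$ with values in $(0,1)$. The least expected number of $\theta$-coins needed to produce $n$ exact independent $g(\theta)$-coins is*
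$$n\sup_{\lambda\in\Theta\setminus\{\theta\}}\frac{\mathrm{kl}(g(\theta),g(\lambda))}{\mathrm{kl}(\theta,\lambda)}+o(n),$$
*where $\mathrm{kl}$ is the Bernoulli KL-divergence. One sequence of procedures attains this value at every $\theta\in\Theta$.*

*Consequences of Theorem 2.*

1. *Pairs of environments suffice.* Exact simulation imposes an equation for every output and every parameter. Yet, to first order, no argument involving three or more environments, or any other divergence, can improve on Theorem 1.

2. *High- and low-privacy regimes.* By (a), in the low-privacy regime the dataset itself can be replaced by a private one with the same law, at no first-order cost. By (b), the high-privacy cost is a ratio of KL to $\epsilon\,\mathrm{TV}$. The same kind of ratio separates the two regimes of Azize and Basu (2022).

3. *Privacy is paid for on rare events.* By (c), the whole first-order cost comes from reproducing events of exponentially small probability.

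4. *Some boundedness is necessary.* We always have $d_\epsilon\le\epsilon$. So for $\epsilon<\infty$, Theorem 1 rules out even one exact sample at finite expected cost if $\sup_\lambda\mathrm{KL}(Q_\theta\|Q_\lambda)=\infty$. This happens for Bernoulli means ranging over $(0,1)$ and for unbounded Gaussian means.

## 4 Algorithms with $\epsilon$-global DP: Exact Simulation and Replay

Appendix C reduces Theorem 2 to finite alphabets. Arm $a$ then has a probability vector $p_a(\theta)$, and the target has a probability vector $q(\theta)$. We must output a histogram $s$ of $n$ target samples. Let $M_\theta(s)$ denote its multinomial probability. Fix a small $\gamma>0$ and put $L=\log n$.

**Private Coins.** A *probe* is one pull, released through randomised response. We design probes whose law $v(\theta)$ determines $\theta$. From probes, one can toss a coin whose success probability is exactly a prescribed smooth function of the unknown $\theta$ (Lemma 4).

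**A Proposal from Noisy Histograms.** Take $\lceil\gamma n\rceil$ probes. Let $h$ be their histogram and $V_\theta(h)$ its probability. Let $\theta_0=\theta_0(h)$ minimise $|h/\lceil\gamma n\rceil-v(\cdot)|$ over $\Theta$.

Pull each arm $m_a=\lceil n(\alpha_a(\theta_0)+\gamma)\rceil$ times and release $Z_a=S_a+\xi_a$, where $S_a$ is the histogram of these pulls. The noise $\xi_a$ is an integer vector with zero sum and probability proportional to $e^{-\epsilon\|\xi_a\|_1/2}$. It is zero if $\epsilon=\infty$. This is a lattice $K$-norm mechanism (Hardt and Talwar, 2010).

For values $z=(z_a)_a$ and $s$, define the centred vectors and the scores
$$\tilde z_a=\frac{z_a-m_ap_a(\theta_0)}{\sqrt n},\quad \tilde s=\frac{s-nq(\theta_0)}{\sqrt n},\quad X=\sum_{a,i}\tilde z_{a,i}\nabla\log p_{a,i}(\theta_0),\quad Y=\sum_i\tilde s_i\nabla\log q_i(\theta_0).$$
Let $I_a$ and $I$ be the Fisher information matrices of $p_a$ and $q$ at $\theta_0$. Let $J=\sum_a(m_a/n)I_a$, and let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. Given $Z=z$, propose $s$ with probability
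$$W(s\mid z)=(1-n^{-1/3})\,M_{\theta_0}(s)\,\frac{\varphi_{J-I}(X-Y)}{\varphi_J(X)}\,\mathbb 1\{|\tilde z|\le L^2,\ |\tilde s|\le L^2\}.\tag{3}$$
With the remaining probability, propose nothing. This kernel imitates the classical passage from one Gaussian shift experiment to a less informative one. Given $h$, the proposal has mass function
$$G_\theta(s)=\sum_z\mathbb P_\theta(Z=z)W(s\mid z).$$

**Correction and Repair.** Fix a smooth bump $\zeta:\mathbb R^d\to[0,1]$, equal to $1$ on the unit ball and supported in the open ball of radius $2$. With $u=\sqrt n(\theta-\theta_0)$, define
$$\chi=\big(1-e^{-L^2\zeta(u/L)}\big)\mathbb 1\{|\tilde s|\le L^{3/2}\},\qquad f_{h,s}(\theta)=\chi\cdot\Big(\frac{M_\theta(s)}{G_\theta(s)}-1\Big),$$
where $f_{h,s}=0$ wherever $\chi=0$.

Take a smooth function $\vartheta$ on $[0,\infty)$ with $0\le\vartheta(x)\le x$ and $j$-th derivative $O(n^{j/3})$. Require $\vartheta(x)=x$ for $x\le1-\frac12n^{-1/3}$ and $\vartheta(x)=0$ for $x\ge1-\frac14n^{-1/3}$. Define the *deficit*
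$$D_\theta(h,s)=V_\theta(h)\,(1-\chi)\,M_\theta(s)\,\big(1-\vartheta(G_\theta(s)/M_\theta(s))\big).\tag{4}$$
Let $\beta=e^{-L^{3/2}}$, and let $\Lambda=n^{O(1)}$ be the number of pairs $(h,s)$.

> **Algorithm 1: Exact private simulation**
>
> Repeat independent trials until some $s$ is accepted, and output it. Each trial takes one of two branches.
>
> **Main branch** (probability $1-\beta$):
> 1. Collect the pilot $h$ and the noisy histograms $Z$.
> 2. Propose $s$ from $W(\cdot\mid Z)$. If nothing is proposed, the trial fails.
> 3. Accept with a private coin of probability $(1-\gamma)(1+f_{h,s}(\theta))$.
>
> **Repair branch** (probability $\beta$):
> 1. Draw a pair $(h,s)$ uniformly.
> 2. Accept with a private coin of probability $(1-\beta)(1-\gamma)\Lambda D_\theta(h,s)/\beta$.

**Replaying a Bandit Algorithm.** Let $\epsilon<\infty$, and let $(P_\theta)$ be a family of reward distributions as in Corollary 1. Consider environments $\nu=(P_{\theta_1},\dots,P_{\theta_K})$ with every $\theta_a\in\Theta$ and suboptimality gaps $\Delta_a$.

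Given any policy $\pi$, the policy $\pi^\epsilon$ runs $\pi$ on synthetic rewards, kept in one queue per arm. When $\pi$ requests arm $a$ and finds its queue empty for the $j$-th time, $\pi^\epsilon$ refills it with $j$ exact samples using Corollary 1. If this takes fewer than $j$ pulls, it adds dummy pulls to reach $j$.

**Theorem 3 (Optimal replay).** *Let $n_a(T)$ be the expected number of pulls of arm $a$ in $T$ steps of $\pi$ on $\nu$.*

*(a) The actions of $\pi^\epsilon$, together with the synthetic history, satisfy $\epsilon$-global DP. The synthetic history has exactly the law of $\pi$ interacting with $\nu$.*

*(b) For each $\gamma>0$ there is a constant $C_\gamma$, independent of $\pi,\nu,K,T$, such that $T$ synthetic steps take at most $(\rho_\epsilon(\theta_a)+\gamma)n_a(T)+C_\gamma$ real pulls of arm $a$ on average. Moreover,*
$$\mathrm{Reg}_T(\pi^\epsilon,\nu)\le\sum_a\Delta_a\big[(\rho_\epsilon(\theta_a)+\gamma)\,n_a(T)+C_\gamma\big].$$

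*(c) Suppose an $\epsilon$-global DP procedure, possibly tailored to $\pi$, outputs a $T$-step history with exactly the law of $\pi$ in every such environment. Then it pulls arm $a$ at least $\rho_\epsilon(\theta_a)\,n_a(T)$ times on average.*

**Example 2.** For Bernoulli means in $[1/4,3/4]$, we have $\epsilon^*\le\log9<2.2$. For $\epsilon\ge\log9$, every policy, horizon and instance therefore satisfy
$$\mathrm{Reg}_T(\pi^\epsilon,\nu)\le(1+\gamma)\,\mathrm{Reg}_T(\pi,\nu)+C_\gamma K.$$
Thus problem-dependent, minimax and Bayesian regret bounds that grow with $T$ all transfer with their leading constants, as do bounds that exploit structure across arms.

**Remark 1.** Theorem 3 is optimal among procedures that preserve the law of $\pi$. For small $\epsilon$, an algorithm designed only to minimise regret can have lower regret than a replay.

## 5 Conclusion and Future Works

For smooth bandits over compact parameter sets, the private KL decomposition determines which smooth experiments a policy can simulate and at what first-order cost. In the low-privacy regime, privacy only delays an algorithm by a lower-order number of pulls.

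Our results are asymptotic for a fixed family. We do not control how the $o(n)$ term depends on the dimension, and we make no claim of computational efficiency. The optimal second-order term and the extension to continuous action sets remain open.

# Appendix

Fix a compact set $\Theta^+\subset U$ whose interior contains $\Theta$. The letters $c,C$ denote positive constants that may change from line to line.

## A Distinguishing Environments with Global DP

The clipped likelihood ratio in the next lemma appears in Canonne et al. (2019) and Jacobsen et al. (2026).

**Lemma 1.** *Let $P,Q$ be mutually absolutely continuous with $\mathrm{KL}(P\|Q)<\infty$. Then*
$$d_\epsilon(P,Q)=\max\{\mathbb E_Pf-\log\mathbb E_Qe^f:\ \operatorname{osc}f\le\epsilon\}.\tag{5}$$
*A maximiser $f$ with $\mathbb E_Qe^f=1$ is obtained by clipping $\log(dP/dQ)$ to an interval of length $\epsilon$ that contains $0$. The infimum in (1) is attained at $dR=e^fdQ$.*

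*Furthermore, $d_\epsilon(P,Q)=\mathrm{KL}(P\|Q)$ if and only if $\operatorname{osc}\log(dP/dQ)\le\epsilon$, and*
$$\tfrac12\min\{\epsilon,4\}\,\mathrm{TV}^2\ \le\ \max_{0\le t\le\epsilon}\big(t\,\mathrm{TV}-t^2/8\big)\ \le\ d_\epsilon\ \le\ \min\{\mathrm{KL},\epsilon\,\mathrm{TV}\}.\tag{6}$$

*Proof.* For $\epsilon=\infty$, (5) is the Donsker–Varadhan formula. Let $\epsilon<\infty$. For any $R$ and any feasible $f$,
$$\mathbb E_Pf\le\epsilon\,\mathrm{TV}(P,R)+\mathbb E_Rf\le\epsilon\,\mathrm{TV}(P,R)+\mathrm{KL}(R\|Q)+\log\mathbb E_Qe^f.$$
Clip $\log(dP/dQ)$ to $[b,b+\epsilon]$. Then $\mathbb E_Qe^f$ is continuous in $b$, at most $1$ at $b=-\epsilon$, and at least $1$ at $b=0$. Choose $b$ so that it equals $1$, and put $dR=e^fdQ$. The density of $P$ exceeds that of $R$ only where $f=b+\epsilon$, and falls below it only where $f=b$. So both inequalities are equalities.

For this $R$ we have $d_\epsilon=\mathbb E_Pf=\mathrm{KL}(P\|Q)-\mathrm{KL}(P\|R)$. Hence $d_\epsilon=\mathrm{KL}$ forces $P=R$, whose log-ratio with $Q$ has oscillation at most $\epsilon$. Conversely, under that condition $\log(dP/dQ)$ is feasible in (5).

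In (6), the upper bounds follow by taking $R=P$ and $R=Q$. The middle bound follows from $f=t\mathbb 1\{dP/dQ>1\}$ and Hoeffding's lemma. The first follows from $t=\min\{\epsilon,4\}\mathrm{TV}$. ∎

**Proof of Theorem 1.** We use the double change of environment of Azize et al. (2025). Assume that the right-hand side is finite. Let $f_a,R_a$ be given by Lemma 1 for $(P_{\theta,a},P_{\lambda,a})$.

Under $\theta$, attach to each observation $X_t$ from arm $a_t$ a maximally coupled $X'_t\sim R_{a_t}$. Put $c_t=f_{a_t}(X'_t)+\epsilon\mathbb 1\{X_t\ne X'_t\}$, whose mean is $d_\epsilon(P_{\theta,a_t},P_{\lambda,a_t})$. For a fixed action sequence $a^m$, a change of measure followed by group privacy gives
$$\mathbb P_\lambda(\text{actions}=a^m,\,O\in B)=\mathbb E\big[\pi(a^m,B\mid X')\,e^{-\sum_tf_{a_t}(X'_t)}\big]\ge\mathbb E\big[\pi(a^m,B\mid X)\,e^{-\sum_tc_t}\big].$$
Sum over action sequences, and let $\Gamma$ be the sum of the $c_t$ over the run. Then $\mathbb P_\lambda(O\in B)\ge\mathbb E_\theta[e^{-\Gamma}\mathbb 1\{O\in B\}]$. By Jensen's inequality,
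$$\mathbb P_\theta(O\in B)\log\frac{\mathbb P_\theta(O\in B)}{\mathbb P_\lambda(O\in B)}\le\mathbb E_\theta[\Gamma\,\mathbb 1\{O\in B\}].$$
Sum over a finite partition and take the supremum over partitions. This bounds the KL-divergence by $\mathbb E_\theta\Gamma$, and Wald's identity finishes the proof. ∎

**Proof of Theorem 2, necessity.** Let $D=\mathrm{KL}(Q_\theta\|Q_\lambda)>0$ and $0<\gamma<D$. Let $E$ be the set where $\log(dQ_\theta^{\otimes n}/dQ_\lambda^{\otimes n})\ge n(D-\gamma)$. Then $\mathbb P_\theta(O\in E)\to1$, while $\mathbb P_\lambda(O\in E)\le e^{-n(D-\gamma)}+e^{-nr}$.

The KL-divergence between the two output laws is therefore at least
$$\mathbb P_\theta(O\in E)\log\frac1{\mathbb P_\lambda(O\in E)}-\log2\ \ge\ n\min\{D-\gamma,r\}-o(n).$$
Apply Theorem 1, divide by $n$, and let $n\to\infty$ and then $\gamma\to0$. Continuity of $\alpha$ was not used. ∎

## B Privacy Analysis and Private Coins

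Call a procedure or policy *batched* if it repeats the following step. From earlier answers and its own randomness, it chooses an arm, a number of pulls and an $\epsilon$-DP mechanism. It makes these pulls and receives the mechanism's answer on them. It has no other access to the observations.

**Lemma 2.** *A batched procedure or policy satisfies $\epsilon$-global DP, even if all its answers are published.*

*Proof.* Let two observation sequences differ at time $t$. The two runs have the same law until the batch containing time $t$ is answered. That batch and its mechanism were chosen before it began, so the two conditional laws of its answer are within a factor $e^\epsilon$. The rest of the run is the same post-processing in both cases. ∎

All our procedures use only probes and noisy histograms. Changing one observation moves a histogram by at most $2$ in $\ell_1$, so a noisy histogram is $\epsilon$-DP. Hence all our procedures are batched.

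**Lemma 3.** *There are finitely many pairs $(a_i,A_i)$ of an arm and an event such that $\Phi(\theta)=(P_{\theta,a_i}(A_i))_i$ has injective differential on $\Theta^+$ and satisfies $|\Phi(\theta)-\Phi(\lambda)|\ge c|\theta-\lambda|$ there.*

*Proof.* Fix $\theta\in\Theta^+$ and a unit vector $e$. For some arm, the centred score $\langle e,\nabla\ell_y(\theta)\rangle$ is not almost surely zero. The probability of the event where this score is positive has a positive derivative along $e$. This remains true near $(\theta,e)$.

By compactness, finitely many such events give an injective differential on $\Theta^+$. Taylor's formula then gives the lower bound when $|\theta-\lambda|<\delta$, for some $\delta>0$. The remaining pairs form a compact set, and each is separated by some event of some arm. Finitely many further events therefore separate them uniformly. ∎

A *probe* picks $i$ uniformly and pulls $a_i$. It returns $i$ together with the indicator of $A_i$, passed through randomised response at level $\min\{\epsilon,1\}$. Its law $v(\theta)\in\mathbb R^k$ has entries bounded below and is an injective affine image of $\Phi(\theta)$.

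Thus $v$ embeds the interior of $\Theta^+$ in $\mathbb R^k$. By the tubular neighbourhood theorem, there is a smooth map $\psi$ from an open neighbourhood of $v(\Theta)$ into $\Theta^+$ with $\psi(v(\theta))=\theta$ on $\Theta$. Lemma 3 and (6) also give
$$\sum_ad_\epsilon(P_{\theta,a},P_{\lambda,a})\ge c|\theta-\lambda|^2.\tag{7}$$

From now on, $\|\cdot\|$ is the $C^{k+3}(\Theta^+)$ norm. Part (a) of the next lemma combines Fourier sampling (Barron, 1993) with the Poisson estimator (Beskos et al., 2006).

**Lemma 4 (Private coins).** *The following hold for all $\theta\in\Theta$, using only probes.*

*(a) Let $F(x)=\int\hat F(\omega)e^{i\langle\omega,x\rangle}d\omega$ be a real function in $C_c^\infty(\mathbb R^k)$, and let $\kappa>0$ satisfy $\kappa\ge e\int|\hat F|$. One can generate a variable in $[-\kappa,\kappa]$ with mean $F(v(\theta))$, using $\frac e\kappa\int(1+|\omega|^2)|\hat F|$ probes on average.*

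*(b) For smooth $w$, one can toss a coin of probability $1/(1+e^{-w(\theta)})$ using at most $C(1+\|w\|)^2$ probes on average.*

*(c) If $w$ is smooth and $w\ge1$ on $\Theta$, one can toss a coin of probability $e^{-w(\theta)}$ using at most $C(1+\|w\|)^{2k+6}$ probes on average.*

*Proof.* (a) Draw $\omega$ from the sub-probability density $e|\hat F|/\kappa$, and return $0$ with the remaining probability. Given $\omega$, take a $\mathrm{Poisson}(1+|\omega|^2)$ number of probes, written as basis vectors $E_j\in\mathbb R^k$. Form
$$\Pi=\prod_j\frac{|\omega|^2+i\langle\omega,E_j\rangle}{1+|\omega|^2}.$$
Since $|\langle\omega,E_j\rangle|\le|\omega|$, we have $|\Pi|\le1$. The Poisson generating function gives $\mathbb E[\Pi\mid\omega]=e^{i\langle\omega,v(\theta)\rangle-1}$. Return $\kappa\operatorname{Re}\big(\Pi\,\hat F(\omega)/|\hat F(\omega)|\big)$.

(b) Let $\sigma(x)=1/(1+e^{-x})$ and $H=\lceil C_1(1+\|w\|)\rceil$. Let $F$ be $(\sigma(w/H)-\frac12)\circ\psi$ multiplied by a fixed smooth cutoff that equals $1$ on $v(\Theta)$. Integration by parts gives
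$$|\hat F(\omega)|\le C\,\frac{\|w\|}{H}\,(1+|\omega|)^{-k-3}.$$
For large $C_1$, part (a) applies with $\kappa=\frac12$. Adding $\frac12$ to its output and using the result as a bias gives a coin of probability $\sigma(w(\theta)/H)$, at bounded expected cost.

Use this coin to run a $\pm1$ walk from $0$ until it hits $\pm H$. By the gambler's ruin formulas, it hits $H$ with probability $\sigma(w(\theta))$ and lasts at most $H^2$ steps on average.

(c) Apply (b) to $\Psi\circ w$. Here $\Psi$ is a fixed smooth function, with bounded derivatives of every positive order, such that $\Psi(x)=-\log(e^x-1)$ for $x\ge1$. ∎

## C Reduction to Finite Alphabets

Consider a smooth family, and put $\bar p(y)=\sup_{\Theta^+}e^{\ell_y}$. For $0<\tau\le1/10$, a *$\tau$-partition* is a finite measurable partition into *small cells* and one *rest cell* $\mathcal R$, such that
$$\|\ell_y-\ell_{y'}\|\le\tau\ \text{ within each small cell},\qquad\int_{\mathcal R}(1+\|\ell_y\|)^{2k+6}\,\bar p\,d\mu\le\tau.$$

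Such a partition exists. The functions $\ell_y$ form a separable set for $\|\cdot\|$, so countably many small cells cover the space. By dominated convergence, all but finitely many can be put into $\mathcal R$. Null cells are merged into any other cell and ignored. The cell probabilities $p(\theta)$ are smooth and bounded below on $\Theta^+$.

In the next two lemmas, $C$ does not depend on $\tau$.

**Lemma 5 (Quantising an arm).** *For a $\tau$-partition of a smooth family $(P_\theta)$ and all $\theta,\lambda\in\Theta$,*
$$d_\epsilon(p(\theta),p(\lambda))\ge d_\epsilon(P_\theta,P_\lambda)-C\tau|\theta-\lambda|^2.$$

*Proof.* Let $\Delta=|\theta-\lambda|$, and take $f,R$ from Lemma 1. Let $\tilde f$ be $0$ on $\mathcal R$, and equal to the value of $f$ at a fixed point of each small cell. It is feasible in (5) for the quantised pair.

Put $\delta=\tilde f-f$, and let $\varrho$ be the density of $R$. Using $\log x\le x-1$,
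$$d_\epsilon(p(\theta),p(\lambda))-d_\epsilon(P_\theta,P_\lambda)\ \ge\ \mathbb E_{P_\theta}\delta-\log\mathbb E_Re^\delta\ \ge\ \int\delta\,(e^{\ell_y(\theta)}-\varrho)\,d\mu-\int(e^\delta-1-\delta)\varrho\,d\mu.$$
We have three pointwise bounds.

- Clipping is $1$-Lipschitz and fixes $0$. Hence $|\delta|\le C\tau\Delta$ on small cells, and $|\delta|\le C\|\ell_y\|\Delta$ on $\mathcal R$.
- The density $\varrho$ lies between $e^{\ell_y(\theta)}$ and $e^{\ell_y(\lambda)}$. Hence $|e^{\ell_y(\theta)}-\varrho|\le C\|\ell_y\|\Delta\,\bar p$.
- We have $(e^\delta-1-\delta)\varrho\le\delta^2\max\{\varrho,e^\delta\varrho\}\le C\delta^2\bar p$, because $\delta$ is bounded on small cells and $e^\delta\varrho=e^{\ell_y(\lambda)}$ on $\mathcal R$.

Both integrals are therefore at most $C\tau\Delta^2$ in absolute value. ∎

**Lemma 6 (Refining the target).** *Fix a $\tau$-partition of $(Q_\theta)$. For each cell $B$, one can sample exactly from $Q_\theta(\cdot\mid B)$ using probes. The expected cost is at most $C\tau$ for a small cell, and at most $C\tau/Q_\theta(\mathcal R)$ for the rest cell.*

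*Proof.* Both cases use rejection sampling.

For a small cell $B$, fix $y_B\in B$. The measure $\mu(B)$ is finite, so we can propose $y\sim\mu(\cdot\mid B)$. Accept with probability
$$\exp\big(\ell_y(\theta)-\ell_{y_B}(\theta)-2\tau\big)\ge\tfrac12.$$
The rejection probability is $4\tau b_y(\theta)$, where $b_y\in[\frac15,\frac34]$ and $\|\operatorname{logit}b_y\|\le C$. So with probability $1-4\tau$ we accept at once. Otherwise we toss the coin $b_y(\theta)$ of Lemma 4(b), and reject if it succeeds.

For $\mathcal R$, propose $y$ with density proportional to $\bar p\,\mathbb 1_{\mathcal R}$. Accept using Lemma 4(c) with $w=1+\log\bar p(y)-\ell_y$, for which $\|w\|\le C(1+\|\ell_y\|)$. By Wald's identity, the expected cost is at most
$$\frac{C}{Q_\theta(\mathcal R)}\int_{\mathcal R}(1+\|\ell_y\|)^{2k+6}\,\bar p\,d\mu .\qquad∎$$

Appendix D proves the following statement.

**Proposition 1.** *Fix finite partitions of the arms and the target, a continuous $\alpha$, and $\gamma\in(0,\frac12)$. Suppose that for some $c_0>0$ and all $\theta,\lambda\in\Theta$,*
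$$\sum_a(\alpha_a(\theta)+\gamma)\,d_\epsilon(p_a(\theta),p_a(\lambda))\ge\min\{\mathrm{KL}(q(\theta)\|q(\lambda)),r\}+c_0|\theta-\lambda|^2.\tag{8}$$
*Then, for large $n$ and uniformly over $\Theta$, the output of Algorithm 1 is within $e^{-nr}$ of $M_\theta$ in total variation, and*
$$\mathbb E_\theta N_a\le n\,\frac{\alpha_a(\theta)+2\gamma+o(1)}{1-\gamma}.$$

**Proof of Theorem 2, sufficiency.** Fix $\gamma$. By (7), adding $\gamma$ to each $\alpha_a$ creates a slack of $c\gamma|\theta-\lambda|^2$ in (2). Take $\tau$-partitions of the arms and the target, with $\tau\le\gamma$ so small that the loss in Lemma 5 is at most half of this slack. Quantising the target does not increase its KL-divergence, so (8) holds.

Run Algorithm 1, arrange the cells of its histogram in uniformly random order, and refine each one by Lemma 6. These operations map $M_\theta$ to $Q_\theta^{\otimes n}$, so the error stays at most $e^{-nr}$.

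The expected number of rest cells is at most $nQ_\theta(\mathcal R)+ne^{-nr}$. Refinement therefore costs at most $C\tau n+o(n)$. In total, $\mathbb E_\theta N_a\le n(\alpha_a(\theta)+C\gamma)$ for all $\theta$ and all $n\ge n_0(\gamma)$, with $C$ independent of $\gamma$.

Finally, let $\gamma=\gamma_n$ tend to $0$ slowly enough. For the finitely many small $n$, generate a larger sample and truncate it. Privacy follows from Lemma 2. ∎

## D Analysis of Algorithm 1

We prove Proposition 1. Constants may depend on $\gamma$ and on the partitions, but not on $n,h,s,\theta$. Throughout, $n$ is large. We write $A\simeq B$ if $A=B\,(1+O(L^Cn^{-1/2}))$. In Steps 1 to 4, the pilot $h$ is fixed and $u=\sqrt n(\theta-\theta_0)$.

**Step 1: Gaussian Approximations.** In (8), bound $d_\epsilon$ by KL and let $\lambda\to\theta$ along a line. At interior points of $\Theta$, this gives
$$\sum_a(\alpha_a+\gamma)I_a-I\succeq2c_0\,\mathrm{Id}.$$
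By continuity, the inequality holds on all of $\Theta$. Hence the eigenvalues of $J$ and $J-I$ lie in $[c,C]$.

We use a standard consequence of Stirling's formula. Consider a multinomial with between $cn$ and $Cn$ trials and cell probabilities bounded below. At points within $\sqrt nL^C$ of its mean, its mass is $\simeq$ the mass that the Gaussian with the same mean and covariance gives to the corresponding lattice cell.

Let $|u|\le L^3$ and $|\tilde z|,|\tilde s|\le L^2$. Then $\mathbb P_\theta(S=z)\ge e^{-CL^6}$. Shifting $z$ by a noise vector of length at most $L^7$ changes this mass by a factor $\simeq1$. Longer noise vectors have total probability at most $e^{-cL^7}$. Therefore $\mathbb P_\theta(Z=z)\simeq\mathbb P_\theta(S=z)$.

A second-order Taylor expansion of the multinomial log-likelihoods now gives
$$\mathbb P_\theta(Z=z)\simeq\mathbb P_{\theta_0}(Z=z)\,e^{\langle u,X\rangle-u^\top Ju/2},\qquad M_\theta(s)\simeq M_{\theta_0}(s)\,e^{\langle u,Y\rangle-u^\top Iu/2}.\tag{9}$$

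Let $\mathsf z$ be the centred Gaussian vector with the covariance that $\tilde z$ has under $\theta_0$ without noise. Its score $X(\mathsf z)$ has law $\mathcal N(0,J)$. Let $\Xi$ be a quadratic polynomial with coefficients $O(L^C)$. On the ball of radius $L^2+1$, the function $e^\Xi$ varies by a factor $\simeq1$ within each lattice cell. So, with $\eta=L^Cn^{-1/2}$,
$$(1-\eta)\,\mathbb E\big[e^{\Xi(\mathsf z)};\,|\mathsf z|\le L^2-1\big]\ \le\sum_{z:\,|\tilde z|\le L^2}\mathbb P_{\theta_0}(Z=z)\,e^{\Xi(\tilde z)}\ \le\ (1+\eta)\,\mathbb E\,e^{\Xi(\mathsf z)}.\tag{10}$$

The same bounds hold for $\tilde s$ under $M_{\theta_0}$, where the Gaussian score has law $\mathcal N(0,I)$. The convolution of $\varphi_{J-I}$ with $\mathcal N(0,I)$ is $\varphi_J$. Hence
$$\sum_sW(s\mid z)\le(1-n^{-1/3})(1+\eta)\le1,$$
and (3) is a valid proposal.

**Step 2: Parameters near the Pilot.** Let $|u|\le L^3$ and $|\tilde s|\le L^2$. Here $\theta$ may lie slightly outside $\Theta$. Combine (3), (9) and the identity $\varphi_\Sigma(x)e^{\langle u,x\rangle-u^\top\Sigma u/2}=\varphi_\Sigma(x-\Sigma u)$ to get
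$$\frac{G_\theta(s)}{M_\theta(s)}\simeq(1-n^{-1/3})\sum_{z:\,|\tilde z|\le L^2}\mathbb P_{\theta_0}(Z=z)\,\frac{\varphi_{J-I}\big(X-Y-(J-I)u\big)}{\varphi_J(X)}.$$
The last fraction is a probability density with respect to the law of $\mathsf z$. It changes the law of $X(\mathsf z)$ to $\mathcal N(Y+(J-I)u,\,J-I)$ and preserves the conditional law of $\mathsf z$ given $X(\mathsf z)$. The upper bound in (10) therefore yields
$$G_\theta(s)\le\big(1-\tfrac12n^{-1/3}\big)M_\theta(s).\tag{11}$$
For $|\tilde s|>L^2$, we have $G_\theta(s)=0$ and (11) is trivial.

If $|u|\le2L$ and $|\tilde s|\le L^{3/2}$, the tilted Gaussian has mean $O(L^{3/2})$ and bounded covariance. It leaves the ball of radius $L^2-1$ with probability at most $1/n$. The lower bound in (10) then yields
$$G_\theta(s)\ge(1-2n^{-1/3})M_\theta(s).\tag{12}$$

**Step 3: Parameters far from the Pilot.** This step uses the full condition (8). Let $\theta\in\Theta$ with $|u|>L^3$, and put $\mathsf K=\mathrm{KL}(q(\theta_0)\|q(\theta))$.

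For $|\tilde z|\le L^2$, each $z_a/m_a$ is a positive probability vector. By the method of types and (1),
$$\mathbb P_\theta(Z_a=z_a)\le\sum_{x}e^{-m_a[\mathrm{KL}(x\|p_a(\theta))+\epsilon\,\mathrm{TV}(z_a/m_a,\,x)]}\le n^Ce^{-m_ad_\epsilon(z_a/m_a,\,p_a(\theta))},$$
where $x$ ranges over the empirical distributions of $m_a$ samples.

The maximiser in (5) for the pair $(p_a(\theta_0),p_a(\theta))$ is bounded by $C|\theta-\theta_0|$. Using it for the pair $(z_a/m_a,p_a(\theta))$ gives
$$m_ad_\epsilon(z_a/m_a,p_a(\theta))\ge m_ad_\epsilon(p_a(\theta_0),p_a(\theta))-C|u|L^2.$$
Multiply over arms, sum over $z$, and apply (8) to the pair $(\theta_0,\theta)$. This gives
$$\sum_sG_\theta(s)\le n^Ce^{-n\min\{\mathsf K,r\}-c_0|u|^2+C|u|L^2}\le e^{-n\min\{\mathsf K,r\}-c_0|u|^2/2}.$$
On the other hand, for $|\tilde s|\le L^2$,
$$M_\theta(s)=M_{\theta_0}(s)\prod_i\Big(\frac{q_i(\theta)}{q_i(\theta_0)}\Big)^{s_i}\ge e^{-CL^4-n\mathsf K-C|u|L^2}\ge e^{-n\mathsf K-c_0|u|^2/4}.$$
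If $\mathsf K\le r$, these two bounds imply (11). If $\mathsf K>r$, the first bounds the total mass of $G_\theta$. Together with Step 2, for every $\theta\in\Theta$ and every $h$,
$$\text{either (11) holds for all }s,\quad\text{or}\quad\sum_sG_\theta(s)\le e^{-nr}.\tag{13}$$

**Step 4: The Main Coin Costs $o(n)$.** Assume $|\tilde s|\le L^{3/2}$, since otherwise $f_{h,s}=0$. The function $f_{h,s}$ is supported in $\{|u|<2L\}$. By (11) and (12), it satisfies $0\le f_{h,s}\le3n^{-1/3}$.

We bound its derivatives on that set. Let $\partial^j$ be any partial derivative of order $j$ in $\theta$, and let $A=\sqrt nL^3$. We can write $G_\theta(s)=\sum_x\mathbb P_\theta(S=x)\,b_x$, with weights $b_x\in[0,1]$ that do not depend on $\theta$. Split the sum in two.

- If $|x-\mathbb E_\theta S|\le A$, the first derivatives of $\log\mathbb P_\theta(S=x)$ are $O(A)$ and the higher ones are $O(n)$. Since $n\le A^2$, this gives $|\partial^j\mathbb P_\theta(S=x)|\le CA^j\,\mathbb P_\theta(S=x)$.
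- By Hoeffding's inequality, the other terms contribute at most $Cn^je^{-cL^6}$ to $|\partial^jG_\theta(s)|$. This is below $M_\theta(s)$, which is at least $e^{-CL^4}$.

Thus $|\partial^jG_\theta(s)|\le CA^jM_\theta(s)$. The first argument also gives $|\partial^jM_\theta(s)|\le CA^jM_\theta(s)$. Since $G_\theta(s)\ge M_\theta(s)/2$ and $|\partial^j\chi|\le CA^j$, we conclude that $|\partial^jf_{h,s}|\le CA^j$.

Put $\varpi=L/\sqrt n$. Let $F$ be $f_{h,s}\circ\psi$ multiplied by a bump centred at $v(\theta_0)$, equal to $1$ within distance $C\varpi$ and to $0$ beyond $2C\varpi$. For $C$ large, $F(v(\theta))=f_{h,s}(\theta)$ on all of $\Theta$.

The rescaled function $F_1(x)=F(v(\theta_0)+\varpi x)$ is supported in a fixed ball and bounded by $3n^{-1/3}$. Its derivatives up to order $2k+6$ are $O(L^C)$. Hence
$$|\hat F_1(\omega)|\le\min\{Cn^{-1/3},\ L^C(1+|\omega|)^{-2k-6}\}\le L^Cn^{-1/6}(1+|\omega|)^{-k-3}.$$
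Undoing the scaling gives $\int|\hat F|\le L^Cn^{-1/6}$ and $\int|\omega|^2|\hat F|\le L^Cn^{5/6}$.

Lemma 4(a), with $\kappa=\gamma$, now produces $\hat f\in[-\gamma,\gamma]$ with mean $f_{h,s}(\theta)$, at expected cost $o(n)$. We accept with probability $(1-\gamma)(1+\hat f)\in[0,1]$.

**Step 5: The Repair Coin Costs $n^{O(1)}$.** First, $D_\theta(h,s)\le e^{-cL^2}$ on $\Theta$. All four factors in (4) are at most $1$, and one of them is small:

- If $|u|>L$, Lemma 3 and the choice of $\theta_0$ put $h/\lceil\gamma n\rceil$ at distance at least $cL/\sqrt n$ from $v(\theta)$. By Hoeffding's inequality, all such $h$ together have probability at most $e^{-cL^2}$.
- If $|u|\le L$ and $|\tilde s|>L^{3/2}$, Hoeffding's inequality gives $M_\theta(s)\le e^{-cL^3}$.
- Otherwise, $1-\chi=e^{-L^2}$.

Since $\Lambda/\beta=e^{o(L^2)}$, the acceptance probability of the repair branch is $e^{-w(\theta)}$ with $w\ge1$ on $\Theta$.

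Next, we check that $\|w\|\le n^C$. This is immediate for the logarithms of $V_\theta(h)$, $1-\chi$ and $M_\theta(s)$. For the last factor, $G_\theta(s)$ is a non-negative combination of multinomial masses with $O(n)$ trials. Hence $|\partial^j(G/M)|\le Cn^j\,G/M$ on $\Theta^+$. The function $\vartheta$ vanishes on a neighbourhood of $[1,\infty)$, and $1-\vartheta\ge\frac14n^{-1/3}$. Therefore $\log(1-\vartheta(G/M))$ has norm at most $n^C$.

By Lemma 4(c), the coin can be tossed at expected cost $n^{O(1)}$.

**Step 6: The Output Law and the Total Cost.** In the main branch, $G(1+f_{h,s})=\chi M+(1-\chi)G$. Adding the repair branch, one trial accepts $s$ with probability
$$(1-\beta)(1-\gamma)\big[M_\theta(s)+e_\theta(s)\big],$$
where
$$e_\theta(s)=\sum_hV_\theta(h)(1-\chi)\Big[G_\theta(s)-M_\theta(s)\,\vartheta\Big(\frac{G_\theta(s)}{M_\theta(s)}\Big)\Big].$$
The last bracket lies in $[0,G_\theta(s)]$ and vanishes when (11) holds. By (13), $e_\theta\ge0$ and $\sum_se_\theta(s)\le e^{-nr}$. The output law is proportional to $M_\theta+e_\theta$, so it is within $e^{-nr}$ of $M_\theta$. For $r=\infty$, it equals $M_\theta$.

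By Step 5, $|\theta_0-\theta|\le L/\sqrt n$ with probability $1-o(1)$. Since $\alpha$ is bounded and uniformly continuous, $\mathbb E_\theta m_a\le n(\alpha_a(\theta)+\gamma+o(1))$. The expected number of pulls of arm $a$ in one trial is therefore at most
$$\lceil\gamma n\rceil+\mathbb E_\theta m_a+o(n)+\beta n^{C}\le n\big(\alpha_a(\theta)+2\gamma+o(1)\big).$$
Each trial succeeds with probability at least $(1-\beta)(1-\gamma)$. Wald's identity completes the proof of Proposition 1. ∎

## E Synthetic Data and Replay

**Proof of Corollary 1.** The ratio defining $\rho_{\epsilon,r}$ is continuous off the diagonal. Indeed, KL is continuous by dominated convergence. The divergence $d_\epsilon$ is positive by (7), and it is continuous in total variation because (5) may be restricted to $|f|\le\epsilon$.

To treat the diagonal, fix a $\tau$-partition. For $\theta,\lambda$ close enough, the quantised log-likelihood ratio has oscillation at most $\epsilon$. Lemma 1, and Lemma 5 applied with budget $\infty$, then give
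$$\mathrm{KL}(P_\theta\|P_\lambda)\ge d_\epsilon(P_\theta,P_\lambda)\ge\mathrm{KL}(p(\theta)\|p(\lambda))\ge\mathrm{KL}(P_\theta\|P_\lambda)-C\tau|\theta-\lambda|^2.$$
Since $\tau$ is arbitrary, (7) shows that $\mathrm{KL}/d_\epsilon\to1$ uniformly as $|\theta-\lambda|\to0$.

The ratio thus extends continuously to $\Theta^2$. As $\Theta$ has no isolated points, $\rho_{\epsilon,r}$ is continuous and at least $1$. The two directions of Theorem 2 give achievability and minimality.

Part (a) is the equality case of Lemma 1.

For (b), take $t=\min\{\epsilon,4\mathrm{TV}\}$ in (6). This gives
$$\frac1{\epsilon\,\mathrm{TV}}\le\frac1{d_\epsilon}\le\frac1{\epsilon\,\mathrm{TV}}+\frac1{2\,\mathrm{TV}^2}.$$
The ratio $\mathrm{KL}/\mathrm{TV}^2$ is bounded, by Taylor's formula and Lemma 3.

For (c), the ratio is at most $r/(c\delta^2)$ when $|\theta-\lambda|\ge\delta$. For closer pairs it is at most $\mathrm{KL}/d_\epsilon$, which tends to $1$ uniformly as $\delta\to0$. ∎

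**Proof of Corollary 2.** By Taylor's formula, the ratio extends continuously to the diagonal, with value $g'(\theta)^2\theta(1-\theta)/[g(\theta)(1-g(\theta))]$. Its supremum over $\lambda$ is therefore continuous in $\theta$. Apply Theorem 2 with $\epsilon=r=\infty$. ∎

**Proof of Theorem 3.**

**Step 1: Privacy and Exactness.** The policy $\pi^\epsilon$ is batched, so Lemma 2 gives privacy. Given everything that precedes it, the $j$-th block of arm $a$ has law $P_{\theta_a}^{\otimes j}$. The policy $\pi$ sees only the rewards that it removes from the queues, and not the costs of the blocks. It therefore faces independent i.i.d. reward streams with the correct laws. This proves (a).

**Step 2: Upper Bound.** By Corollary 1, block $j$ costs at most $j(\rho_\epsilon(\theta_a)+\gamma/2)+C$ pulls on average. This bound includes the dummy pulls. Indeed, since $\rho_\epsilon\ge1$, they occur only if the first trial takes the repair branch, so their expected number is $o(j)$.

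Whether a block is opened is decided before it starts, so expected costs add up over opened blocks. If $\pi$ requests $N$ rewards from an arm, the number $B$ of opened blocks satisfies $B\le\sqrt{2N}+1$ and $\sum_{j\le B}j\le N+B$. The expected cost is thus at most
$$\mathbb E\big[(\rho_\epsilon(\theta_a)+\gamma/2)N+C(\sqrt N+1)\big]\le(\rho_\epsilon(\theta_a)+\gamma)\,\mathbb E N+C_\gamma.$$

Because of the dummy pulls, $T$ synthetic steps take at least $T$ real pulls. The first $T$ real pulls are therefore among those just counted. Multiplying by $\Delta_a$ and summing over arms proves (b).

**Step 3: Lower Bound.** Replace $\theta_a$ by $\lambda\in\Theta$ and keep the other arms unchanged. By the chain rule, the two laws of the history of $\pi$ have divergence $n_a(T)\,\mathrm{KL}(P_{\theta_a}\|P_\lambda)$. By Theorem 1, this is at most $\mathbb E[N_a]\,d_\epsilon(P_{\theta_a},P_\lambda)$. Divide by $d_\epsilon$ and take the supremum over $\lambda$ to obtain (c). ∎
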